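# The Price of Approximate Factorization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate factorization lets a reinforcement learning (RL) agent solve an exponentially large Markov decision process (MDP) from few samples, at the cost of a bias. Existing guarantees measure this bias against one particular model, the product of estimated marginals. We ask how small the bias can be when the environment is only known to lie within total variation distance $\Delta$ of *some* factored MDP. We show that the answer is a fractional covering number $\tau$, determined by the scopes and the sample budget. A model-based algorithm that does not know $\Delta$ attains bias $O(\tau\Delta(1-\gamma)^{-2})$. For every scheme of bounded in-degree in which each component depends on its own past, no adaptive algorithm does better by more than a constant factor, at budgets ranging from polynomial to nearly exhaustive. We also determine the largest possible $\tau$ over all schemes. With $K$ components and scope sets of size at most $m$, polynomially many samples give $\tau\le\min\{K,2m\}$. Thus the loss need not grow with the number of components, whereas the product of marginals can lose a factor of order $K$ even when $m=2$.

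## 1 Introduction

Many sequential decision problems, including those arising in power networks and robot teams, involve a large number of interacting variables. The number of state-action pairs is then exponential, and tabular RL needs too many samples. Factored MDPs avoid this cost by assuming that each component of the next state is drawn independently and depends on only a few current variables (Boutilier et al., 1995; Kearns and Koller, 1999).

Real systems rarely factor exactly. Lu et al. (2024) therefore introduced *approximate factorization*. Their algorithms query a small set of state-action pairs chosen by graph coloring, and treat the kernel as the product of the marginals observed there. The resulting error is a statistical term plus a bias proportional to the distance between the true kernel and such products of marginals.

This bias reflects the estimator as well as the environment. A rare shock that hits all components at once barely changes the kernel. Multiplying marginals turns it into many independent shocks, and can produce a poor model even though an excellent factored model exists. On the other hand, a learner sees only a tiny fraction of the rows of the kernel, so it may be unable to find that model. This raises the following question.

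> *If an MDP is within distance $\Delta$ of a factored MDP, what is the smallest bias that a learner with $N$ samples can guarantee?*

### 1.1 Contributions

Write $H=(1-\gamma)^{-1}$. Planning in the best factored model has bias $O(\Delta H^2)$. We determine the factor by which a learner must amplify this bias.

**Fractional Covering Designs.** We attach a fractional covering number to each set of queries, and let $\tau(M)$ be its best value over sets of size $M$. Already $O(m\log(Km))$ queries give $\tau\le\min\{K,2m\}$. For $M\ge(4Km)^2$, the largest value of $\tau(M)$ over all schemes is, up to absolute constants (Theorem 1),

$$
\Phi(M)=\max\Big\{1,\ \frac{K}{\log M}\log\Big(1+\frac{m\log M}{K}\Big)\Big\}.
$$

**Model-Based Algorithm with Optimal Bias.** For every scheme, our algorithm has bias $O(\tau\Delta H^2)$, with no logarithmic factor (Theorem 2). It returns both a Q-function and a policy, and its sample size scales as $H^3\epsilon^{-2}$ for all $\epsilon\in(0,H]$. The main step is an extrapolation inequality for product distributions that amplifies bias by $\tau$ but noise by only about $\sqrt\tau$.

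**Matching Lower Bound for Each Scheme.** The factor $\tau$ is necessary for every scheme in which each component depends on its own past (Theorem 4). For bounded in-degree, the minimax error is of order $\min\{H,\tau(N)\Delta H^2\}$ (Corollary 5). The worst-case rate $\Phi$ persists for policy learning from a single initial state with an exactly factored reward (Proposition 6).

### 1.2 Related Work

**Factored MDPs.** The guarantees of Osband and Van Roy (2014), Tian et al. (2020) and Chen et al. (2021), and the recent minimax theory for constrained problems of Lu (2026), assume exact factorization. The closest work is Lu et al. (2024), from which we take the model and the idea of using one sample for several components. They prove upper bounds on the bias. We are not aware of an earlier guarantee of optimal order relative to the best factored kernel, or of a lower bound on its amplification.

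**Misspecified Linear Models.** With $p$-dimensional linear features, sample-efficient learners amplify misspecification by roughly $\sqrt p$ in the worst case (Du et al., 2020; Lattimore et al., 2020). Lattimore et al. also characterize the amplification for a given feature matrix and query budget, in noiseless linear estimation. Our $\tau(M)$ is a counterpart of their quantity for products of conditional distributions, and our lower bound follows their strategy of hiding one input. For nearly additive functions of $K$ bits, polynomially many queries incur amplification $\widetilde\Theta(\sqrt K)$ (Chierichetti et al., 2015). For nearly factored transitions with the same scopes, we find that it is constant.

**Robust Estimation of Product Distributions.** Our estimator uses the minimum-distance principle (Yatracos, 1985; Donoho and Liu, 1988). Dimension-free robustness is known for product distributions (Diakonikolas et al., 2016), for balanced Bayesian networks (Cheng et al., 2018), and for mean estimation with missing entries (Hu and Reingold, 2021; Ma et al., 2024). Avital et al. (2026) characterize the total variation distance between product measures up to constants. The noiseless case of our Lemma C.1 bounds this distance by its values on random sets of coordinates, and that inequality can also be deduced from their formula. The split into large and small likelihood ratios appears in their work as well. Our application requires a version that uses only halfspace tests and separates bias from variance.

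## 2 Model and Background

We consider a finite discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ and write $\mathcal X=\mathcal S\times\mathcal A$. The reward $r:\mathcal X\to[0,1]$ is known. The kernel $P$ is unknown, and $P_x$ denotes its row at $x\in\mathcal X$. A query to the generative model at $x$ returns an independent draw from $P_x$.

We use the usual notation $Q^\pi,V^\pi,Q^*,V^*$, with a subscript for the kernel when needed. We write $\mu V$ for the mean of $V$ under $\mu$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## 3 Distance to the Best Factorization

Let $\mathcal X=\prod_i\mathcal X_i$, and let $x[Z]\in\mathcal X[Z]$ be the restriction of $x$ to a set $Z$ of coordinates. As in Lu et al. (2024), a *scheme* consists of a partition of the state coordinates into blocks $Z_1^S,\dots,Z_K^S$, together with a *scope* $Z_k^P$ of state-action coordinates for each block. The scheme is known. We write $\mathcal S_k=\mathcal S[Z_k^S]$ and $s_k=s[Z_k^S]$, and set

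$$
m=\max_k|\mathcal X[Z_k^P]|,\qquad d=\sum_k|\mathcal S_k|,\qquad \ell=\max_k|Z_k^P|.
$$

We call $\ell$ the in-degree, and assume $m\ge2$ and $|\mathcal S_k|\ge 2$. The scheme is *self-dependent* if $Z_k^S\subseteq Z_k^P$ for all $k$, in which case $d\le Km$. The wind farm scheme of Lu et al. (2024) is self-dependent. Only our lower bounds use this property.

A kernel $F$ is *factored* if $F(s'\mid x)=\prod_kF_k(s'_k\mid x[Z_k^P])$.

**Definition 1.** The misspecification of $P$ is

$$
\Delta(P)=\min_{F\text{ factored}}\ \max_{x\in\mathcal X}\mathrm{TV}(P_x,F_x).
$$

The minimax error $\mathcal E^*(N,\Delta)$ is the infimum of all $\epsilon$ with the following property. Some adaptive, randomized algorithm makes at most $N$ queries and achieves $\|\widehat Q-Q^*\|_\infty\le\epsilon$ with probability at least $2/3$, for every reward and every $P$ with $\Delta(P)\le\Delta$.

The error $\Delta^P_\omega$ of Lu et al. (2024) is instead a supremum over products of marginals. It is stated entrywise, but we read it as a row-wise $\ell_1$ distance, which is what their bias argument uses. With this reading, $\Delta(P)\le\Delta^P_\omega$.

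### 3.1 An Illustrative Example

Take $K$ machines, each working ($0$) or failed ($1$), and a single action. Each machine is a component whose scope is itself, so $m=2$. At each step, a shock makes all machines fail with probability $\Delta$, and otherwise nothing changes. Let $r(s)=\mathbf 1\{s\ne0\}$ and $K\Delta\le1-\gamma\le1/2$.

The identity kernel is factored, so $\Delta(P)\le\Delta$. In the product of marginals, however, each machine fails independently with probability $\Delta$. If state $0$ is left with probability $q$ per step, its value is $\gamma qH/(1-\gamma+\gamma q)$. The true value is therefore at most $\Delta H^2$. In the product model, $q\in[K\Delta/2,K\Delta]$ and the value is at least $K\Delta H^2/8$.

Multiplying marginals thus has bias $\Omega(K\Delta H^2)$ for large $K$, even with infinite data. The algorithm of Section 5 has bias $O(\Delta H^2)$ here.

## 4 Sampling through Covers: Fractional Covering Designs

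A query at $x'$ is informative about a target $x$ through the components in the *agreement set*

$$
A(x,x')=\{k\in[K]:x[Z_k^P]=x'[Z_k^P]\}.
$$

**Definition 2.** A *design* is a list $D=(x_1,\dots,x_M)$ of points in $\mathcal X$. For a target $x$, let

$$
\tau(D,x)=\min\Big\{\sum_j\lambda_j:\ \lambda\ge0,\ \sum_{j:\,k\in A(x,x_j)}\lambda_j\ge1\ \text{ for all }k\Big\},\tag{1}
$$

with value $\infty$ if the program is infeasible. Set $\tau(D)=\max_x\tau(D,x)$, and let $\tau(M)$ be the minimum of $\tau(D)$ over designs of size $M$.

The function $\tau(M)$ is nonincreasing and lies in $[1,K]$ when finite. Program (1) depends on $x$ only through its *pattern* $(x[Z_k^P])_{k\in[K]}$, and there are at most $m^K$ patterns.

The number $\tau$ can be far smaller than both $m$ and the chromatic number used by Lu et al. (2024). Suppose the state has $K$ bits, and bit $k$ depends on itself and on a shared action. Then $m=2|\mathcal A|$ and the chromatic number is $K$. Yet querying every action at the all-zero and all-one states gives $\tau\le2$.

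The next theorem is proved in Appendix B. It shows that overlapping scopes are never much worse than disjoint ones.

**Theorem 1.**

1. *For every scheme, a uniformly random design of size $M\ge8m\log(2Km)$ has $\tau(D)\le\min\{K,2m\}$ with probability at least $1/2$.*
2. *For every scheme and every $M\ge(4Km)^2$, we have $\tau(M)\le64\,\Phi(M)$.*
3. *If the scopes are disjoint and all scope sets have size $m$, then $\tau(M)\ge\Phi(M)/2$ for every $M\ge2$.*

## 5 Model-Based Reinforcement Learning with Optimal Bias

### 5.1 Algorithm Design

For each target, the algorithm turns its samples into partial observations and fits a product distribution to them. A *record* is a pair $(T,y_T)$ with $T\subseteq[K]$ and $y_T\in\prod_{k\in T}\mathcal S_k$. Let $\mathcal C$ be the class of tests

$$
h(T,y_T)=\mathbf 1\Big\{\sum_{k\in T}\varphi_k(y_k)>c\Big\},\qquad\varphi_k:\mathcal S_k\to\mathbb R,\quad c\in\mathbb R.
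$$

These tests are bounded, so a shock that affects many components of one sample is counted only once. They are halfspaces in the indicator encoding of a record in $\{0,1\}^d$, so $\mathcal C$ has VC dimension at most $d+1$.

---

**Algorithm 1: Minimum-Distance Planning with Fractional Covers**

**Input:** a design $D$ with $\tau(D)<\infty$, an integer $n\ge2$, and $\delta\in(0,1)$.

1. Query each entry of $D$ exactly $n$ times.
2. For each pattern, represented by a point $x$, do the following.
   - **(a)** Take a basic optimal solution $\lambda$ of (1). Set $t=\tau(D,x)$, $c_k=\sum_{j:k\in A(x,x_j)}\lambda_j$ and $n'=\lfloor tn/2\rfloor$.
   - **(b)** Produce $n'$ records. For each one, draw $j$ with probability $\lambda_j/t$, and take the next sample $y$ of entry $j$ not yet used for this pattern. Put each $k\in A(x,x_j)$ in $T$ independently with probability $1/c_k$, and record $(T,y_T)$. If an entry runs out of samples, stop and output $\widehat Q=0$ and any policy.
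   - **(c)** Let $\widehat R$ be the empirical law of the records. For a product distribution $G$ on $\prod_k\mathcal S_k$, let $R_G$ be the law of $(T,Y_T)$, where $T$ has the known law from (b) and $Y\sim G$ is independent of $T$. Set
   $$
   \eta=2\sqrt{\frac{(d+1)\log(Kn+1)+\log(16m^K/\delta)}{n'}}.
   $$
   - **(d)** At all points with this pattern, let $\widehat P_x$ be a product distribution minimizing
   $$
   \mathrm{Score}(G)=\max_{h\in\mathcal C}\Big\{|R_Gh-\widehat Rh|-2\eta\sqrt{\widehat Rh}\Big\}.
   $$

**Output:** $\widehat Q=Q^*_{\widehat P}$ and a deterministic optimal policy $\widehat\pi$ for $\widehat P$.

---

The minimum in (d) exists because the score is continuous on a compact set.

### 5.2 Sample Complexity Guarantees

The following theorem is proved in Appendix C.

**Theorem 2.** *For every scheme, kernel and reward, Algorithm 1 makes $|D|n$ queries. With probability at least $1-\delta$,*

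$$
\max\big\{\|\widehat Q-Q^*\|_\infty,\ \|V^*-V^{\widehat\pi}\|_\infty\big\}\le C\,\tau(D)\,\Delta(P)\,H^2+C\sqrt{\frac{H^3\Lambda}{n}},
$$

*where $\Lambda=(d+\log(1/\delta))\log^2(2Kmn)$.*

Fixing a design supplied by Theorem 1(1) gives the following.

**Corollary 3.** *For every $\epsilon\in(0,H]$, $\widetilde O(mdH^3/\epsilon^2)$ queries suffice for error $\epsilon+C\min\{K,m\}\Delta(P)H^2$, for both the Q-function and the policy.*

**Model Misspecification Bias.** When $m$ is bounded, the bias has the order $\Delta(P)H^2$ guaranteed by the best factored model, however many components there are. Section 3.1 shows that this can improve on the product of marginals by a factor of order $K$.

For a particular kernel, $\Delta^P_\omega$ may still be smaller than $\tau\Delta(P)$. Given an upper bound on $\Delta(P)$, one can clip the estimate of Lu et al. (2024) to the confidence band around $\widehat Q$ from Theorem 2. This attains the better of the two guarantees up to a factor of two.

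**Comparison of Sample Sizes.** For self-dependent schemes, the sample size in Lu et al. (2024) is at least of order $mKH^3/\epsilon^2$, because its logarithmic factor is at least $\log|\mathcal S|\ge K\log2$. When the blocks have bounded size, $d=O(K)$, so the optimal bias costs at most logarithmic factors in samples. For large blocks, our dependence on $d$ is worse than theirs.

## 6 Fundamental Limits of Approximate Factorization

The results in this section are proved in Appendix D.

**Theorem 4.** *Consider any self-dependent scheme. Let $\gamma\ge1/2$, $\Delta\in(0,1]$ and $1\le N\le|\mathcal X|/8$, and set $N'=\lceil9NK\log(4m)\rceil$. Then*

$$
\mathcal E^*(N,\Delta)\ge\tfrac1{96}\min\{H,\ \tau(N')\,\Delta H^2\}.
$$

Theorems 2 and 4 evaluate $\tau$ at different budgets. For bounded in-degree, we show that this changes $\tau$ by only a constant factor.

**Corollary 5.** *For each $\ell$ there is a constant $C_\ell$ such that the following holds. For every self-dependent scheme of in-degree $\ell$, every $\gamma\ge1/2$ and $\Delta\in(0,1]$, and every budget $(2Km/\Delta)^{C_\ell}\le N\le|\mathcal X|/8$,*

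$$
\mathcal E^*(N,\Delta)\asymp\min\{H,\ \tau(N)\,\Delta H^2\},
$$

*with implied constants depending only on $\ell$. If the scopes are disjoint and all scope sets have size $m$, then all constants, including $C_\ell$, are absolute, and $\tau(N)\asymp\Phi(N)$.*

**Trade-Off Between Samples and Bias.** For disjoint scopes of equal size, $\Phi(N)\asymp m$ as long as $\log N\le K/m$. When $K\gg m$, the error therefore has a long plateau. Polynomially many samples reach it, and exponentially many are needed to improve its order.

The proof of Theorem 4 uses a reward that depends on all components. Our last result shows that the worst-case amplification does not rely on this, nor on estimating values at every state.

**Proposition 6.** *Let $K,m\ge2$, $H\ge\max\{2,\lceil\log_2K\rceil\}$ and $L=\log(2N+2)$. Suppose that $t=\frac K{2L}\log(1+mL/K)\ge1$. There are a scheme with $2K-1$ components and scope sets of size at most $2m$, a reward equal to a single state bit, and a state $s_0$ with the following property. For every $N$-query algorithm that outputs a deterministic stationary policy $\widehat\pi$, some $P$ with $\Delta(P)\le\Delta$ gives*

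$$
V^*(s_0)-V^{\widehat\pi}(s_0)\ge\tfrac1{32}\min\{H,t\Delta H^2\}
$$

*with probability at least $1/2$.*

## 7 Conclusion

We have shown that the price of approximate factorization is a fractional covering number of the scopes. With polynomially many samples, it is at most twice the size of the largest scope set, regardless of the number of components.

Our results are statistical and assume a known scheme and reward. We do not give a polynomial-time implementation of Step 2(d). The bias achievable by a computationally efficient estimator remains open.

# Appendices

## A Preliminary Definitions and Lemmas

Besides Chernoff bounds, we use three published inequalities.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $\widehat R$ be the empirical law of $n'$ independent draws from $R$, and consider a class of binary functions of VC dimension at most $v$. With probability at least $1-\delta'$, every $h$ in the class satisfies

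$$
|Rh-\widehat Rh|\le\eta_0\sqrt{\max\{Rh,\widehat Rh\}},\qquad\eta_0=2\sqrt{\frac{v\log(2n'+1)+\log(8/\delta')}{n'}}.
$$

In particular, $|\sqrt{Rh}-\sqrt{\widehat Rh}|\le\eta_0$.

**Harris and BK inequalities** (Harris, 1960; van den Berg and Kesten, 1985). Let $\xi$ be a random subset of a finite set whose elements are included independently, and let $E_1,E_2$ be increasing families. Then $\Pr(E_1\cap E_2)\ge\Pr(E_1)\Pr(E_2)$. Also, the probability that $\xi$ contains disjoint sets $\xi_1\in E_1$ and $\xi_2\in E_2$ is at most $\Pr(E_1)\Pr(E_2)$.

We next describe $\tau$ probabilistically. Fix $x$, let $U$ be uniform on $\mathcal X$, and put $\xi=\{i:U[i]=x[i]\}$. This set contains each coordinate $i$ independently with probability $1/|\mathcal X_i|$. Hence the law of

$$
\mathbf A=A(x,U)=\{k:Z_k^P\subseteq\xi\}
$$

does not depend on $x$. Each event $\{k\in\mathbf A\}$ is increasing in $\xi$ and has probability at least $1/m$. Write $w(A)=\sum_{k\in A}w_k$, and define

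$$
p(t)=\inf_w\Pr\big(w(\mathbf A)\ge1/t\big),
$$

where $w$ ranges over probability vectors on $[K]$.

Call a probability vector $w'$ a *grid vector* if $Kw'$ has integer entries. There are at most $4^K$ grid vectors. Every probability vector $w$ satisfies $2w\ge w'$ for some grid vector $w'$, since $\sum_k\lfloor2Kw_k\rfloor\ge K$.

**Lemma A.1.** *(a) If $\tau(M)\le t$, then $p(t)\ge1/M$. (b) If $Mp(t)>K\log(4m)$, then $\tau(M)\le2t$.*

*Proof.* By linear programming duality, $\tau(D,x)\le t$ if and only if every probability vector $w$ satisfies $\max_jw(A(x,x_j))\ge1/t$.

For (a), fix an optimal design and a vector $w$, and draw $x$ uniformly. One of the $M$ events $\{w(A(x,x_j))\ge1/t\}$ always occurs, and each has probability $\Pr(w(\mathbf A)\ge1/t)$.

For (b), draw the design uniformly. For a given pattern and grid vector $w'$, the probability that $\max_jw'(A(x,x_j))<1/t$ is at most $e^{-Mp(t)}<(4m)^{-K}$. So some design works for all patterns and grid vectors. For this design, $\max_jw(A(x,x_j))\ge1/(2t)$ for all $x$ and $w$. ∎

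The next lemma is a version of the total variance argument of Azar et al. (2013).

**Lemma A.2.** *Suppose kernels $G$ and $F$ satisfy $|G_xV-F_xV|\le\beta H+\zeta\sqrt{\mathrm{Var}_{F_x}(V)}$ for all $x$ and all $V:\mathcal S\to[0,H]$. Then every deterministic stationary policy $\pi$ satisfies*

$$
\|Q^\pi_G-Q^\pi_F\|_\infty\le2\beta H^2+4\zeta H^{3/2}+2\zeta^2H^2.
$$

*Proof.* Put $Q=Q^\pi_G$, $V=V^\pi_G$ and $e(x)=|G_xV-F_xV|$. Let $x_0,x_1,\dots$ be the state-action chain under $F$ and $\pi$, started at any $x_0$. Set $E=\sum_i\gamma^i\mathbb E\,e(x_i)$. Unrolling the Bellman equations gives $|Q(x_0)-Q^\pi_F(x_0)|\le E$.

We have $Q(x)\le1+F_xV+e(x)$, and both $Q(x)$ and $F_xV$ lie in $[0,H]$. Hence $Q(x)^2-(F_xV)^2\le2H(1+e(x))$, and

$$
\mathbb E\,\mathrm{Var}_{F_{x_i}}(V)\le\mathbb E\big[Q(x_{i+1})^2-Q(x_i)^2\big]+2H\big(1+\mathbb E\,e(x_i)\big).
$$

The discounted sum of the first term is at most $(1-\gamma)\sum_{i\ge1}\gamma^{i-1}H^2=H^2$. The discounted sum of the variances is therefore at most $3H^2+2HE$. By Cauchy–Schwarz,

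$$
E\le\beta H^2+\zeta\sqrt{H(3H^2+2HE)}\le\beta H^2+2\zeta H^{3/2}+\tfrac12E+\zeta^2H^2.
$$

Rearranging proves the lemma. ∎

## B Proof of Theorem 1

**Part 1.** There are at most $Km$ pairs $(k,z)$ with $z\in\mathcal X[Z_k^P]$. By the Chernoff bound, a given pair is matched by fewer than $M/(2m)$ entries with probability at most $e^{-M/(8m)}\le1/(2Km)$. If this happens for no pair, then $\lambda_j=2m/M$ is feasible for every target, so $\tau(D)\le2m$. Feasibility also gives $\tau(D)\le K$.

For the other parts, put $L=\log M$, $u=mL/K$ and $\theta=\log(1+u)$. Then $\Phi(M)=\max\{1,K\theta/L\}$.

**Part 2.** If $u\le1$, then $K\theta/L=m\theta/u\ge m\log2$, and Part 1 suffices. Assume $u>1$, so that $\theta>1/2$, and set

$$
j=\min\{K,\lceil L/(16\theta)\rceil\}.
$$

For a grid vector $w'$, the variable $Z=Kw'(\mathbf A)$ counts how many events occur in a list of $K$ increasing events, possibly with repeats. Each event has probability at least $1/m$. We claim that

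$$
\Pr(Z\ge j)\ge q:=\min\{1/(2m),M^{-1/4}\}.\tag{2}
$$

This is clear if $j=1$. Suppose $j\ge2$, so that $j\le L/(8\theta)$, and suppose $\Pr(Z\ge j)<1/(2m)$. From the list, form $j$ disjoint groups of size

$$
g=\lfloor K/j\rfloor\ge K/(2j)\ge4m\theta/u\ge2m/u.
$$

The count $Z_i$ of group $i$ satisfies

$$
\frac gm\le\mathbb EZ_i\le\sum_{a=1}^{j-1}\Pr(Z_i\ge a)+g\Pr(Z\ge j).
$$

Consequently,

$$
\sum_{a=1}^{j-1}\Pr(Z_i\ge a)>\frac g{2m}\ge\frac1u=\sum_{a\ge1}e^{-\theta a}.
$$

So each group has an integer $a_i\in[1,j-1]$ with $\Pr(Z_i\ge a_i)\ge e^{-\theta a_i}$. Select groups until the sum of their $a_i$ first reaches $j$. This sum is less than $2j$. Harris's inequality now gives $\Pr(Z\ge j)\ge e^{-2\theta j}\ge M^{-1/4}$, proving (2).

Rounding to grid vectors yields $p(2K/j)\ge q$. Since $M\ge(4Km)^2$ and $\log(4m)<2m$, we have $Mq>K\log(4m)$. Lemma A.1(b) gives $\tau(M)\le4K/j\le64\Phi(M)$.

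**Part 3.** Here $|\mathbf A|\sim\mathrm{Bin}(K,1/m)$. For every $t>0$,

$$
\Pr\big(\mathrm{Bin}(K,1/m)\ge K/t\big)\le\exp\Big(\frac Km(e^\theta-1)-\frac{\theta K}t\Big)=\exp\Big(L-\frac{\theta K}t\Big).\tag{3}
$$

If $t=\tau(M)$ is finite, Lemma A.1(a) with uniform $w$ shows that the left side is at least $e^{-L}$. Thus $t\ge K\theta/(2L)$. Since also $t\ge1$, the claim follows. ∎

## C Proof of Theorem 2

The proof rests on the following extrapolation inequality.

**Lemma C.1** (Proof in Appendix E.1). *Let $F$ and $G$ be product distributions on $\prod_k\mathcal S_k$, and let $T$ be a random set with $\Pr(k\in T)=1/t$ for all $k$. Suppose that, for some $b\ge0$ and $\rho\in(0,1]$,*

$$
|R_Gh-R_Fh|\le b+\rho\sqrt{R_Fh}\qquad\text{for all }h\in\mathcal C.
$$

*Put $\zeta^2=t\rho^2\log(4/\rho)$ and $\beta=tb+\zeta^2$. Then every $V:\mathcal S\to[0,H]$ satisfies*

$$
|GV-FV|\le280\,\beta H+14\,\zeta\sqrt{\mathrm{Var}_F(V)}.
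$$

Write $\Delta=\Delta(P)$, and let $F$ be a factored kernel attaining it. Both errors in Theorem 2 are always at most $H$. We may therefore assume $n\ge C_1H\Lambda$ for a large absolute constant $C_1$.

**Step 1. The law of the records.** For the analysis, give each entry an infinite supply of samples. For a fixed pattern, the records are then independent with a common law $R$, and $\Pr(k\in T)=(c_k/t)/c_k=1/t$.

A basic optimal solution of (1) has at most $K$ nonzero entries, each at most $1$. The number of samples taken from an entry is thus binomial with mean at most $n/2$. The probability that any entry is used more than $n$ times, for any pattern, is at most $Km^Ke^{-n/6}\le\delta/2$. Outside this event the extra samples are never used.

Since $T\subseteq A(x,x_j)$, the distributions $F_{x_j}$ and $F_x$ have the same marginal on $T$. Conditioning on $(j,T)$ therefore gives $\mathrm{TV}(R,R_{F_x})\le\Delta$.

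**Step 2. Accuracy on the tests.** Apply the relative deviation bound to each pattern with $\delta'=\delta/(2m^K)$. With probability at least $1-\delta/2$, we have $|\sqrt{Rh}-\sqrt{\widehat Rh}|\le\eta$ for all patterns and tests. On this event,

$$
|Rh-\widehat Rh|\le\eta^2+2\eta\sqrt{\widehat Rh},\qquad\sqrt{\widehat Rh}\le\eta+\sqrt\Delta+\sqrt{R_{F_x}h}.
$$

The first inequality gives $\mathrm{Score}(\widehat P_x)\le\mathrm{Score}(F_x)\le\Delta+\eta^2$. Using the second,

$$
|R_{\widehat P_x}h-R_{F_x}h|\le2\Delta+2\eta^2+4\eta\sqrt{\widehat Rh}\le4\Delta+8\eta^2+4\eta\sqrt{R_{F_x}h}.
$$

**Step 3. Extrapolation.** Take $b=4\Delta+8\eta^2$ and $\rho=4\eta$. Since $tn/4\le n'\le Kn$ and $K\le d$, we have

$$
t\rho^2\le\frac{C(d+\log(1/\delta))\log(2Kmn)}{n},\qquad\log(4/\rho)\le\log(Kn).
$$

In particular, $\rho\le1$ when $C_1$ is large. Lemma C.1 gives, for all $x$ and all $V:\mathcal S\to[0,H]$,

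$$
|\widehat P_xV-F_xV|\le C\Big(\tau(D)\Delta+\frac\Lambda n\Big)H+C\sqrt{\frac\Lambda n\,\mathrm{Var}_{F_x}(V)}.
$$

**Step 4. Combining the results.** Apply Lemma A.2 to $(\widehat P,F)$. Apply it also to $(P,F)$, with $\beta=\Delta$ and $\zeta=0$. Since $H\Lambda/n\le1$, every deterministic stationary $\pi$ satisfies

$$
\|Q^\pi_{\widehat P}-Q^\pi_P\|_\infty\le C\tau(D)\Delta H^2+C\sqrt{H^3\Lambda/n}.
$$

Maximizing over $\pi$ bounds $\|\widehat Q-Q^*\|_\infty$. Applying the inequality to $\widehat\pi$ and to an optimal policy for $P$ bounds $\|V^*-V^{\widehat\pi}\|_\infty$ by twice the right side. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

**Step 1. A set that is hard to hit.** Let $\tau'=\tau(N')$. We choose a number $t\ge1$, a probability vector $w$, and sets $\mathcal B(x^*)\ni x^*$ such that, for uniform $x^*$,

$$
\Pr\big(x\in\mathcal B(x^*)\big)\le1/(8N)\qquad\text{for every }x\in\mathcal X.\tag{4}
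$$

*Case 1: $\tau'>3$.* Let $t=\min\{\tau'/3,2/\Delta\}$. Since $2t<\tau'$, Lemma A.1(b) implies $p(t)\le1/(9N)$. Choose $w$ with $\Pr(w(\mathbf A)\ge1/t)\le1/(8N)$, and set

$$
\mathcal B(x^*)=\{x:w(A(x^*,x))\ge1/t\}.
$$

*Case 2: $\tau'\le3$.* Let $t=1$, let $w$ be arbitrary, and set $\mathcal B(x^*)=\{x^*\}$. Then (4) follows from $N\le|\mathcal X|/8$.

Put $W=\min\{t\Delta,1-\gamma\}$. In both cases, $W\ge\min\{\tau'\Delta/3,1/H\}$.

**Step 2. Two environments.** Fix surjections $\chi_k:\mathcal S_k\to\{0,1\}$. Let the reward be $r(s)=\sum_k\chi_k(s_k)\bmod2$ or its complement, chosen to vanish on at least half of the states. Let $P^0$ leave the state unchanged. This kernel is factored, by self-dependence.

Fix $x^*=(s^*,a^*)$ with $r(s^*)=0$, and define a factored kernel $F$ as follows. If $x[Z_k^P]=x^*[Z_k^P]$, then with probability $Ww_k$ block $k$ moves to a fixed value with the opposite $\chi_k$. In all other cases the block stays unchanged. Define

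$$
P_x=\begin{cases}F_x,&x\in\mathcal B(x^*),\\P^0_x,&x\notin\mathcal B(x^*).\end{cases}
$$

A union bound gives $\mathrm{TV}(P^0_x,F_x)\le W\,w(A(x^*,x))$. In Case 1, every row of $P$ is therefore within $W/t\le\Delta$ of $F$. In Case 2, every row is within $W\le\Delta$ of $P^0$. Thus $\Delta(P)\le\Delta$.

**Step 3. The values differ.** Clearly $Q^*_{P^0}(x^*)=0$. Every row of $P$ keeps the state with probability at least $1-W$. A state with reward $1$ therefore has value at least $1/(1-\gamma(1-W))\ge H/2$.

From $x^*$, exactly one block moves with probability at least $W(1-W)\ge W/2$, and the new state then has reward $1$. Hence

$$
Q^*_P(x^*)\ge\gamma(1-W)Q^*_P(x^*)+\gamma\,\frac W2\cdot\frac H2,
$$

which gives $Q^*_P(x^*)\ge WH^2/16$.

**Step 4. The environments are hard to distinguish.** Run any algorithm on $(P^0,r)$. Independently, draw $x^*$ uniformly subject to $r(s^*)=0$. This conditioning at most doubles the probability in (4), so the run queries $\mathcal B(x^*)$ with probability at most $1/4$. Fix an $x^*$ for which this bound holds.

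The runs on $P^0$ and $P$ can be coupled to agree until $\mathcal B(x^*)$ is queried. Suppose each run is $\epsilon$-accurate with probability at least $2/3$. Since $1/3+1/3+1/4<1$, with positive probability both are accurate and their outputs coincide. Then $2\epsilon\ge WH^2/16$, and the theorem follows. ∎

### D.2 Proof of Corollary 5

**Lemma D.1** (Proof in Appendix E.2). *For each $\ell$ there is a constant $C'_\ell$ such that every scheme of in-degree $\ell$ satisfies*

$$
\tau(\lfloor\sqrt N\rfloor)\le2\cdot8^{\ell+1}\,\tau(N^2)\qquad\text{for all }N\ge(2Km)^{C'_\ell}.
$$

By this lemma and monotonicity, $\tau(M)\asymp\tau(N)$ whenever $\lfloor\sqrt N\rfloor\le M\le N^2$.

For the upper bound, apply Theorem 2 with $\delta=1/3$, $n=\lfloor\sqrt N\rfloor$, and an optimal design of size $n$. Since $d\le Km$, a large enough $C_\ell$ ensures $\Lambda/n\le\Delta^2$. The statistical term is then at most $C\Delta H^2$. The error is also trivially at most $H$.

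For the lower bound, apply Theorem 4 and note that $N\le N'\le N^2$.

For disjoint scopes of equal size, use Theorem 1 in place of Lemma D.1. This suffices because multiplying $\log M$ by $c\ge1$ changes $\Phi(M)$ by a factor of at most $c$. ∎

### D.3 Proof of Proposition 6

The state bits are the nodes of a binary tree with $K$ leaves and depth $\lceil\log_2K\rceil$. The action set is $[m]^K$. Each internal bit is updated to the OR of its two children. The scope of leaf $k$ consists of itself and $a_k$. The reward is the root bit, and $s_0$ is the all-zero state.

Let $W=\min\{t\Delta,1-\gamma\}$. Under $P^0$, the leaves never change. Under $F$, leaf $k$ is set to $1$ with probability $W/K$ when $a_k=a_k^*$, and is otherwise unchanged. Call an action *revealing* if it agrees with $a^*$ in at least $K/t$ coordinates. Let $P$ equal $F$ on revealing actions and $P^0$ on the others. Then $\Delta(P)\le W/t\le\Delta$.

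The action $a^*$ is revealing because $t\ge1$. Playing it repeatedly turns on some leaf after a geometric time with parameter $q\in[W/2,W]$. At most $\lceil\log_2K\rceil\le H$ steps later, the root is on forever. Since $\gamma^H\ge1/4$,

$$
V^*(s_0)\ge\frac H4\cdot\frac{\gamma q}{1-\gamma+\gamma q}\ge\frac{WH^2}{32}.
$$

Run the algorithm on $P^0$, treat $\widehat\pi(s_0)$ as one more queried action, and draw $a^*$ uniformly. By (3), each of these $N+1$ actions is revealing with probability at most $e^{-L}=1/(2N+2)$. So for some $a^*$, none of them is revealing with probability at least $1/2$. On this event the run on $P$ is identical, and $\widehat\pi$ stays at $s_0$ forever with value $0$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma C.1

The claim is trivial if $41\beta>1$, so assume $41\beta\le1$. Let $f_k$ and $g_k$ be the marginals of $F$ and $G$, and set $u_k=(g_k-f_k)/(g_k+f_k)$, with $0/0=0$. For $\sigma>0$, let $\varphi_k$ be $u_k/\sigma$ clipped to $[-1,1]$, and define

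$$
J(\sigma)=\sum_k\sum_{y\in\mathcal S_k}(g_k(y)-f_k(y))\,\varphi_k(y).
$$

Every summand is nonnegative. The function $J$ is continuous and tends to $0$ as $\sigma\to\infty$. Since $|\varphi_k|\le|u_k|/\sigma$,

$$
\sum_k\sum_y(f_k(y)+g_k(y))\,\varphi_k(y)^2\le J(\sigma)/\sigma.\tag{5}
$$

**Step 1. Controlling $J$ by the tests.** We show that

$$
J(\sigma)\le\min\{1,\sigma\}\quad\Longrightarrow\quad J(\sigma)\le32\beta+8\zeta^2/\sigma.\tag{6}
$$

Write $J=J(\sigma)$. Let $(Y_k,Y_k')$ be maximal couplings of $(f_k,g_k)$, independent of one another and of $T$. If $Y_k\ne Y'_k$, then $u_k(Y_k)<0<u_k(Y_k')$. Thus $D_k=\varphi_k(Y_k')-\varphi_k(Y_k)$ is nonnegative, and $\sum_k\mathbb ED_k=J$. Define

$$
Z=\sum_{k\in T}\big(\varphi_k(Y_k)-\mathbb E\varphi_k(Y_k)\big),\qquad Z'=Z+\sum_{k\in T}D_k,
$$

and let $\psi$ denote clipping to $[-4,4]$.

Condition on $T$, and pass from $Z$ to $Z'$ by replacing $Y_k$ with $Y_k'$ one index at a time. At the step for $k$, the sum of the other terms is independent of $(Y_k,Y_k')$. Its mean lies in $[0,1]$, and its variance is at most $1$ by (5). By Markov's inequality for its square, it lies in $[-2,2]$ with probability at least $1/2$.

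The $k$-th term lies in $[-2,2]$ both before and after the replacement. On the event just described, $\psi$ therefore increases by exactly $D_k$. Off that event, it does not decrease. Summing over $k$ and averaging over $T$ gives

$$
\mathbb E\psi(Z')-\mathbb E\psi(Z)\ge\frac J{2t}.\tag{7}
$$

For the other direction, write $\psi(z)=\int_0^4(\mathbf 1\{z>v\}-\mathbf 1\{-z>v\})\,dv$. The variables $Z$ and $Z'$ are the same additive function of a record, drawn from $R_F$ and $R_G$ respectively. Both indicators are therefore tests in $\mathcal C$, and the hypothesis gives

$$
\mathbb E\psi(Z')-\mathbb E\psi(Z)\le8b+2\rho\int_0^4\sqrt{\Pr(|Z|>v)}\,dv.
$$

By (5), $\int_0^\infty v\Pr(|Z|>v)\,dv=\frac12\mathbb EZ^2\le J/(2t\sigma)$. Splitting the integral at $\rho$ and applying Cauchy–Schwarz yields

$$
\int_0^4\sqrt{\Pr(|Z|>v)}\,dv\le\rho+\sqrt{\frac{J\log(4/\rho)}{2t\sigma}}.
$$

Together with (7), this gives

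$$
J\le16tb+4t\rho^2+\sqrt{8J\zeta^2/\sigma}\le16\beta+\frac J2+\frac{4\zeta^2}\sigma,
$$

which proves (6).

**Step 2. Choosing the scale.** Let $\sigma_0=\max\{41\beta,\zeta^2/\beta\}$. If $J(\sigma_0)>41\beta$, continuity gives some $\sigma>\sigma_0$ with $J(\sigma)=41\beta\le\min\{1,\sigma\}$. Then (6) implies $41\beta\le40\beta$, a contradiction. Hence $J(\sigma_0)\le41\beta$.

Call a pair $(k,y)$ *large* if $|u_k(y)|>\sigma_0$, and *small* otherwise. Put

$$
\alpha_1=\sum_{\text{large}}|g_k(y)-f_k(y)|,\qquad\alpha_2=\sum_{\text{small}}\frac{(g_k(y)-f_k(y))^2}{g_k(y)+f_k(y)}.
$$

Since $J(\sigma_0)=\alpha_1+\alpha_2/\sigma_0$, we obtain

$$
\alpha_1\le41\beta,\qquad\alpha_2\le(41\beta)^2+41\zeta^2.\tag{8}
$$

**Step 3. Removing the large pairs.** On large pairs, replace both $f_k(y)$ and $g_k(y)$ by their minimum. This gives sub-probability measures $f_k'$ and $g_k'$, whose products satisfy $F'\le F$ and $G'\le G$. Writing $|\cdot|$ for total mass, we have $(1-|F'|)+(1-|G'|)\le\alpha_1$.

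Let $e_k=\sum_y\big(\sqrt{f_k'(y)}-\sqrt{g_k'(y)}\big)^2$. Then $\sum_ke_k\le\alpha_2$, and

$$
\sum_y\sqrt{f_k'(y)g_k'(y)}=\frac{|f_k'|+|g_k'|-e_k}2\ge\sqrt{|f_k'||g_k'|}-\frac{e_k}2.
$$

The left side and $\sqrt{|f_k'||g_k'|}$ both lie in $[0,1]$. Multiplying over $k$ therefore gives $\sum_s\sqrt{F'(s)G'(s)}\ge\sqrt{|F'||G'|}-\alpha_2/2$. It follows that

$$
\kappa^2:=\sum_s\big(\sqrt{G'(s)}-\sqrt{F'(s)}\big)^2\le\big(\sqrt{|F'|}-\sqrt{|G'|}\big)^2+\alpha_2\le\alpha_1^2+\alpha_2.
$$

By (8), $41\beta\le1$ and $\zeta^2\le\beta$, we have $\kappa\le58\beta+7\zeta$ and $\kappa^2\le123\beta$.

**Step 4. Combining the results.** Let $\bar V=V-FV$, so that $|\bar V|\le H$. Pointwise,

$$
|G'-F'|\le2\sqrt{F'}\,\big|\sqrt{G'}-\sqrt{F'}\big|+\big(\sqrt{G'}-\sqrt{F'}\big)^2.
$$

By Cauchy–Schwarz and $F'\le F$,

$$
|GV-FV|=|G\bar V-F\bar V|\le\alpha_1H+2\kappa\sqrt{\mathrm{Var}_F(V)}+\kappa^2H.
$$

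Substituting the bounds on $\alpha_1$ and $\kappa$, and using $\mathrm{Var}_F(V)\le H^2$, proves the lemma. ∎

### E.2 Proof of Lemma D.1

Fix a probability vector $w$. For a set $\xi$ of coordinates, let $Y(\xi)=\sum_{k:Z_k^P\subseteq\xi}w_k$. Put

$$
c=2^{-\ell-1},\qquad\nu=\ell^24^{\ell+2},\qquad\Gamma=\big((\ell K+1)m^2\big)^\nu.
$$

We claim that the random set $\xi$ of Appendix A satisfies

$$
\Pr(Y(\xi)\ge y)\le\Gamma\Pr(Y(\xi)\ge cy)^2\qquad\text{for all }y>0.\tag{9}
$$

Fix a realization $\xi$ with $Y_0=Y(\xi)\ge y$. Call a coordinate $i$ *heavy* if the components with $i\in Z_k^P\subseteq\xi$ have total weight at least $\ell Y_0/\nu$. The set $\xi_0$ of heavy coordinates has at most $\nu$ elements. Split $\xi\setminus\xi_0$ into $\xi_1$ and $\xi_2$ by independent fair coins.

For $j=1,2$, the variable $Y(\xi_0\cup\xi_j)$ has mean at least $2^{-\ell}Y_0=2cY_0$. Two of its summands are independent unless their scopes share a coordinate that is not heavy. Its variance is therefore at most $\ell^2Y_0^2/\nu$. By Chebyshev's inequality, it is smaller than $cY_0$ with probability at most $1/4$.

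Some split thus makes both variables at least $cy$. In other words, $\xi$ contains two disjoint members of the increasing family

$$
E_{\xi_0}=\{\xi':Y(\xi_0\cup\xi')\ge cy\}.
$$

Every heavy coordinate belongs to a scope. So there are at most $(\ell K+1)^\nu$ possible sets $\xi_0$, and each fixed such set satisfies $\Pr(\xi_0\subseteq\xi)\ge m^{-\nu}$. The events $E_{\xi_0}$ and $\{\xi_0\subseteq\xi\}$ are independent, and together they imply $Y(\xi)\ge cy$. Hence $\Pr(E_{\xi_0})\le m^\nu\Pr(Y(\xi)\ge cy)$. A union bound over $\xi_0$ and the BK inequality prove (9).

Taking the infimum over $w$ gives $p(t)\le\Gamma\,p(t/c)^2$. Now let $t=\tau(N^2)$, which is finite by Theorem 1(1). Lemma A.1(a) gives $p(t)\ge N^{-2}$. Applying the recursion three times yields

$$
p(t/c^3)\ge N^{-1/4}/\Gamma.
$$

If $C'_\ell$ is large enough, then $\lfloor\sqrt N\rfloor N^{-1/4}/\Gamma>K\log(4m)$. Lemma A.1(b) gives $\tau(\lfloor\sqrt N\rfloor)\le2t/c^3=2\cdot8^{\ell+1}\tau(N^2)$. ∎
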